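\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{\bf The stable Banach--Mazur distance to the cross-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $n$ dimensional real normed space $X$ and $0\le N\le\infty$, let $d_N(X)$ be the Banach--Mazur distance between $X\oplus_1\ell_1^N$ and $\ell_1^{n+N}$.
It is shown that
$$ c\sqrt{n\ln n}\le\sup_{\dim X=n}d_\infty(X)\le C\sqrt{n\ln n}. $$
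The upper bound holds already for $N\ge\exp(Cn\ln n)$.
The lower bound is attained, with high probability, by the Gaussian polytope with $2n$ generators.
For Gaussian polytopes with between $2n$ and $n^3$ generators, the lower bound $n^{5/8}$ of Hmadi and Friedland is shown to persist, up to logarithms, for every $N\le n$.
The exponent of their distance stays above $1/2$ for $N\le n^{2-\varepsilon}$, and it equals $1/2$ for $N\ge\exp(Cn\ln n)$.
\end{abstract}

\section{Introduction}

The largest Banach--Mazur distance from an $n$ dimensional normed space to $\ell_1^n$ is much bigger than $\sqrt n$, the limit of the bounds given by projection constants.
A lower bound coming from a projection constant survives when the same $\ell_1$ summand is added to both spaces.
This paper determines how much of the larger, Gaussian, lower bound survives that operation.

All spaces are real.
For $\dim X=n$ and $N\in\{0,1,\ldots,\infty\}$ put
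$$ d_N(X):=\BM(X\oplus_1\ell_1^N,\ell_1^{n+N}),\qquad \ell_1^\infty:=\ell_1. $$
An isomorphism of norm one can be extended by the identity, so $d_N(X)$ is nonincreasing in $N$.
Call $d_\infty(X)$ the \emph{stable distance} from $X$ to the cross-polytope.
Let $\Gamma$ be an $n\times m$ standard Gaussian matrix with columns $g_1,\ldots,g_m$, and let $X_m$ be the space with unit ball $G_m=\conv\{\pm g_1,\ldots,\pm g_m\}$.
Put $\Lambda:=\ln(em/n)$.

The case $N=0$ has a long history.
After Szarek's bound $c\sqrt n\ln n$~\cite{Szarek}, the exponents $5/9$ and $4/7$ were reached by Tikhomirov~\cite{Tikhomirov} and Friedland~\cite{F1}.
Hmadi~\cite{Hmadi} proved that $d_0(X_{n^3})\ge cn^{5/8}(\ln n)^{-5/8}$ with high probability.
Friedland~\cite{F2} found the exponent $5/8$ independently, with the factor $(\ln n)^{-1/4}$ for $m=n^3$ and later $(\ln n)^{-1/8}$ for $m=2n$.
Friedland, Naor and Youssef~\cite{FNY} showed that $d_0(X)\le Cn^{2/3}$ for every $X$.
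Friedland~\cite{F3} then matched this exponent by proving $d_0(X_{2n})\ge cn^{2/3}(\ln n)^{-5/6}$ with high probability.

For the largest stable distance, the bounds previously available appear to be $c\sqrt n$, from the projection constant of $\ell_2^n$, and $Cn^{2/3}$, from~\cite{FNY}.
Neither is the right order.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ and $n_0$ such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $\dim X=n$ and $\exp(Cn\ln n)\le N\le\infty$, then $d_N(X)\le C\sqrt{n\ln n}$.
\item[(b)] If $2n\le m\le n^3$, then $d_\infty(X_m)\ge c\Lambda^{-1/4}\sqrt{n\ln n}$ with probability at least $1-e^{-cn}$.
\end{enumerate}
In particular, taking $m=2n$, the supremum of $\BM(X\oplus_1\ell_1,\ell_1)$ over all $n$ dimensional $X$ is of order $\sqrt{n\ln n}$.
\end{theorem}

By duality, the supremum of $\BM(X\oplus_\infty c_0,c_0)$ has the same order.
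The space $X_{2n}^*\oplus_\infty c_0$ is a subspace of $c_0$ of codimension $n$, and it is $\sqrt n$-complemented by the Kadec--Snobar theorem.
With high probability its distance to $c_0$ is nevertheless of order $\sqrt{n\ln n}$.

Part (a) shows that no lower bound with exponent above $1/2$ can hold for all $N$.
The next theorem shows that Hmadi's bound does extend to summands as large as the space itself.

\begin{theorem}\label{thm:finite}
There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $2n\le m\le n^3$, with probability at least $1-e^{-cn}$,
$$ d_N(X_m)\ge\frac{c\,n^{3/4}}{\bigl((n+N)\Lambda\ln n\bigr)^{1/8}}\qquad\hbox{for every finite }N\ge0. $$
In particular, on this event for $m=n^3$, one has $d_N(X_m)\ge c'n^{5/8}(\ln n)^{-1/4}$ for all $N\le n$.
\end{theorem}

\noindent\textbf{Relation to earlier work.}
Absorbing a space into $\ell_1$ is the subject of Pe\l czy\'nski's decomposition method~\cite{Pel}.
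Applied directly, it costs the square of the norm of a projection, which here may be of order $n$.
Finite dimensional forms of that method were developed by Johnson and Schechtman~\cite{JS}.
The lower bounds below retain a principle from~\cite{Hmadi,F2}: an estimate in an $r$ dimensional quotient which fails with probability $e^{-cr^2}$ can be made uniform over many coefficient matrices.
Other borrowed ideas are credited where they occur.
An unpublished preprint of Naor and Youssef on a ``stably proximal parallelepiped'' is listed in~\cite{FNY}; it was not available for comparison.

\medskip
The main difficulty in the lower bound is that an isomorphism $\ell_1\to X_m\oplus_1\ell_1$ has infinitely many parameters.
Write it as $(\Gamma A,B)$.
After a change of density, $A$ is multiplied by a Chebyshev-type polynomial of degree about $b$ in $B^*B$.
This leaves $A$ unchanged on $\ker B$ and reduces the contribution of the added summand by the factor $1/b$, while $\ell_1$ norms grow by at most $3^b$.
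For $b\approx\ln n$, Maurey's method then gives a finite class of matrices, and a Gaussian trace estimate excludes distances below $c\Lambda^{-1/4}\sqrt{nb}$.

For the upper bound, $n+k$ points of the unit ball are selected.
The $k$ redundant coordinates are computed by a chain of $L\approx\ln n$ bounded operators between large $\ell_1$ spaces, and the added summand records the equations of the chain.
The resulting distance is at most $C(n/\sqrt k+L\sqrt k)$, which is of order $\sqrt{nL}$ for $k\approx n/L$.

\medskip
\noindent\textbf{Organization of the paper.}
Section~2 translates an isomorphism into matrix identities.
Section~3 contains the Gaussian estimate, and Section~4 the two discretizations to which it is applied.
Section~5, which is independent of Sections~3 and~4, constructs the chain of operators.
The theorems are proved in Section~6.

\section{Reduction and notation}

The Euclidean norm is $|\cdot|$, the transpose of $T$ is $T^*$, and $P_E$ is the orthogonal projection onto $E$.
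The norm of $T:\ell_p\to\ell_q$ is $\|T\|_{p\to q}$, so that $\|T\|_{1\to2}=\sup_j|Te_j|$.
The Hilbert--Schmidt norm is $\|T\|_{\HS}$.
Unnumbered constants $c,C>0$ are absolute and may vary between occurrences, and $a\approx b$ means $cb\le a\le Cb$.
The dimension $n$ is assumed large, and $2n\le m\le n^3$.

Let $\mathcal E$ be the event on which
\begin{equation}\label{eq:event}
\max_j|g_j|\le2\sqrt n,\qquad \|\Gamma^*u\|_1\ge\frac m{20}|u|\ \ (u\in\R^n),\qquad |x|\le C\sqrt{\Lambda/n}\,\|x\|_1\ \ (x\in\ker\Gamma).
\end{equation}
It is standard that $\Pp(\mathcal E)\ge1-e^{-cn}$.
The first inequality follows from Gaussian concentration.
For the second, Gordon's inequality~\cite{Gordon} gives
$$ \E\min_{|u|=1}\|\Gamma^*u\|_1\ge\sqrt{2/\pi}\,m-\sqrt{mn}\ge0.09\,m, $$
and the minimum is a $\sqrt m$-Lipschitz function of $\Gamma$.
The third is the Kashin--Garnaev--Gluskin estimate for a random subspace of codimension $n$~\cite{GG}.
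It also follows, with the stated probability, from Gordon's escape theorem applied to $\{|x|=1,\ \|x\|_1^2\le cn/\Lambda\}$.

The bound for the rows of $U$ in the next lemma is obtained as in~\cite[Lemma~2.1]{F2}.

\begin{lemma}\label{lem:reduction}
Suppose that $\mathcal E$ holds and $d_N(X_m)<\rho$, where $0\le N\le\infty$.
Put $p=n+N$.
There are contractions $A:\ell_1^p\to\ell_1^m$ and $B:\ell_1^p\to\ell_1^N$, an operator $U:\R^n\to\ell_1^p$ with rows $u_i$, an operator $R:\ell_1^N\to\R^m$, and an $m\times m$ matrix $Q$ equal to the identity on $\ker\Gamma$, such that
\begin{equation}\label{eq:identities} \Gamma AU=I_n,\qquad BU=0,\qquad QA=RB, \end{equation}
\begin{equation}\label{eq:kappa} \sum_i|u_i|\le20\rho,\qquad \max\{\|Q\|_{1\to2},\|R\|_{1\to2}\}\le\kappa:=C\rho\sqrt{\Lambda/n}. \end{equation}
\end{lemma}

\begin{proof}
Take $M:\ell_1^p\to X_m\oplus_1\ell_1^N$ with $\|M\|=1$ and $\|M^{-1}\|\le\rho$.
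The first component of each $Me_i$ lies in $G_m$, so $Mf=(\Gamma Af,Bf)$ with contractions $A$ and $B$.
Write $M^{-1}(x,z)=Ux+U'z$.
Then
$$ \Gamma AU=I_n,\qquad BU=0,\qquad\Gamma AU'=0,\qquad U\Gamma A+U'B=I. $$
Set $Q=I_m-AU\Gamma$ and $R=AU'$.
This gives~\eqref{eq:identities}, as well as $\Gamma Q=0$ and $\Gamma R=0$.
Since $\|Ug_j\|_1\le\rho$ and $\|U'\|\le\rho$, the columns of $Q$ and $R$ have $\ell_1$ norm at most $2\rho$.
They lie in $\ker\Gamma$, so~\eqref{eq:event} bounds their Euclidean norms by $\kappa$.
Finally,
$$ \frac m{20}\sum_i|u_i|\le\sum_i\|\Gamma^*u_i\|_1=\sum_{j=1}^m\|Ug_j\|_1\le m\rho. \qedhere $$
\end{proof}

\section{The trace estimate}

The following proposition says that, for a fixed $S$, two properties are very unlikely to hold together: $\Gamma S$ has a small approximate right inverse, and $S$ is nearly annihilated by a matrix fixing $\ker\Gamma$.
The first case of the proof is a weighted form of the suppression and quotient step of~\cite{Hmadi}, combined with the trace identity of~\cite[Proposition~5.1]{F2}.
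The second case is a dual argument in a kernel, and it is the one which controls the added summand.

\begin{proposition}\label{prop:trace}
There are absolute constants $c_1,c_2,c_3>0$ with the following property.
Let $\sqrt n\le a\le c_2n^{3/4}$, and let $S$ be a finite deterministic matrix with $m$ rows and $\|S\|_{\HS}\le1$.
Let $\mathcal B(S,a)$ be the event that there are matrices $Y$ and $Q$, with $Q$ equal to the identity on $\ker\Gamma$, such that
\begin{equation}\label{eq:bad} \|Y\|_{\HS}\le c_1a,\qquad\|I_n-\Gamma SY\|_{\HS}\le\frac{c_1n}a,\qquad\|QS\|_{\HS}\le\frac{c_1\sqrt n}a. \end{equation}
Then $\Pp(\mathcal B(S,a))\le\exp(-c_3n^4/a^4)$.
\end{proposition}

\begin{proof}
Write $S=O\diag(s_1,\ldots,s_m)W$, where $O$ is orthogonal, $SS^*=O\diag(s_i^2)O^*$, $s_i\ge0$, and $W$ is a contraction.
Replacing $\Gamma,Q,Y$ by $\Gamma O,O^*QO,WY$ reduces the problem to $S=\diag(s_i)$ with $\sum s_i^2\le1$.

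For $\lambda>0$ put
$$ \pi_i=\frac{s_i^2}{s_i^2+\lambda},\qquad\nu(\lambda)=\sum_i\pi_i,\qquad v(\lambda)=\sum_i\pi_i(1-\pi_i). $$
Termwise comparison gives
$$ \nu(\lambda)-\nu(2\lambda)=\sum_i\frac{\lambda s_i^2}{(s_i^2+\lambda)(s_i^2+2\lambda)}\ge\frac12\max\{v(\lambda),v(2\lambda)\}. $$
Hence $|\nu(\lambda)-n|\ge v(\lambda)/4$ for some $\lambda\in\{a^{-2},2a^{-2}\}$.
Fix this $\lambda$, drop it from the notation, and put $r=|\nu-n|$.
Then
\begin{equation}\label{eq:r} v\le4r,\qquad r\ge\frac{n^2}{48a^2}\ge\sqrt{2n}. \end{equation}
The last inequality holds for small $c_2$.
The middle one is clear if $\nu\le3n/4$, since $a^2\ge n$.
If $\nu>3n/4$, discard the at most $n/4$ indices with $s_i^2>4/n$.
The remaining $\pi_i$ have sum at least $n/2$, and they satisfy $1-\pi_i\ge n\lambda/6$ because $\lambda\le2/n$.
Thus $4r\ge v\ge n^2\lambda/12$, as required.

Independently of $\Gamma$, form a random set $H\subset\{1,\ldots,m\}$ by including each $i$ independently with probability $\pi_i$.
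Call $H$ \emph{regular} if $\bigl||H|-\nu\bigr|\le r/2$.
By Chebyshev's inequality this has probability at least $1-16/r\ge9/10$.
For regular $H$, the numbers $|H|-n$ and $\nu-n$ have the same sign, and $h:=\bigl||H|-n\bigr|$ lies in $[r/2,3r/2]$.
Almost surely every set of at most $n$ columns of $\Gamma$ is linearly independent, and this is assumed below.

\smallskip
\emph{Case 1: $\nu<n$.}
For regular $H$, the space $E=\{g_i:i\in H\}^\perp$ has dimension $h$.
Put
$$ F_H=\Bigl(\sum_{i\notin H}\pi_i\bigl(|P_Eg_i|-\sqrt h\bigr)^2\Bigr)^{1/2}. $$
Conditionally on $(g_i)_{i\in H}$, this is a $1$-Lipschitz function of the other columns.
For $i\notin H$,
$$ \E(|P_Eg_i|-\sqrt h)^2\le h^{-1}\E(|P_Eg_i|^2-h)^2=2, $$
so the conditional mean of $F_H$ is at most $\sqrt{2n}\le r$.
Therefore $\Pp_\Gamma\{F_H>2r\}\le e^{-r^2/2}$.
By Fubini's theorem and Markov's inequality, outside a set of matrices $\Gamma$ of probability at most $10e^{-r^2/2}$,
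$$ \Pp_H\{H\hbox{ is regular and }F_H\le2r\}\ge8/10. $$
Fix such a $\Gamma$, and suppose that $Y$, with rows $y_i$, satisfies~\eqref{eq:bad}.
Since $(1-\pi_i)^2s_i^2=\lambda\pi_i(1-\pi_i)$,
$$ \E_H\sum_{i\notin H}s_i|y_i|\le\sqrt{\lambda v}\,\|Y\|_{\HS},\qquad\E_H\sum_{i\notin H}(s_i^2+\lambda)|y_i|^2=\lambda\|Y\|_{\HS}^2. $$
Choose a regular $H$ with $F_H\le2r$ for which both sums are at most ten times these bounds.
The Cauchy--Schwarz inequality and~\eqref{eq:r} give
\begin{align*}
\tr(P_E\Gamma SY)=\sum_{i\notin H}s_i\langle P_Eg_i,y_i\rangle
&\le\sqrt h\sum_{i\notin H}s_i|y_i|+F_H\Bigl(\sum_{i\notin H}(s_i^2+\lambda)|y_i|^2\Bigr)^{1/2}\\
&\le Cr\sqrt\lambda\,\|Y\|_{\HS}\le Cc_1r.
\end{align*}
Also $\tr\bigl(P_E(I_n-\Gamma SY)\bigr)\le\sqrt h\,c_1n/a\le Cc_1r$.
Adding the two estimates gives $r/2\le h\le Cc_1r$, which is false for small $c_1$.

\smallskip
\emph{Case 2: $\nu>n$.}
For regular $H$, put $d=|H|=n+h$ and $Z=\ker\Gamma\cap\R^H$.
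This is a uniformly distributed $h$ dimensional subspace of $\R^H$.
Now put
$$ F_H=\Bigl(\sum_{i\in H}\bigl(|P_Ze_i|-\sqrt{h/d}\bigr)^2\Bigr)^{1/2}. $$
Each $|P_Ze_i|^2$ has a beta distribution with mean $h/d$ and variance at most $2h/d^2$.
As above, this gives $\E F_H^2\le2$, so $\E F_H\le r/\sqrt n$.
Realize $Z$ as the image of a fixed subspace under a uniform element of $SO(d)$.
Then $F_H$ is $1$-Lipschitz in the Hilbert--Schmidt metric.
Such a function exceeds its mean by $t$ with probability at most $e^{-cdt^2}$; see~\cite[Chapter~5]{Meckes}.
Hence $\Pp_\Gamma\{F_H>2r/\sqrt n\}\le e^{-cr^2}$.
Outside a set of matrices $\Gamma$ of probability at most $10e^{-cr^2}$, it follows that
$$ \Pp_H\{H\hbox{ is regular and }F_H\le2r/\sqrt n\}\ge8/10. $$
Fix such a $\Gamma$, and suppose that $Q$ fixes $\ker\Gamma$ pointwise and satisfies~\eqref{eq:bad}.
Since $\pi_i^2=s_i^2\pi_i(1-\pi_i)/\lambda$ and $\pi_i\le s_i^2/\lambda$,
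$$ \E_H\sum_{i\in H}|Qe_i|\le\sqrt{v/\lambda}\,\|QS\|_{\HS},\qquad\E_H\sum_{i\in H}|Qe_i|^2\le\lambda^{-1}\|QS\|_{\HS}^2. $$
Choose $H$ by Markov's inequality as in Case~1.
As $QP_Z=P_Z$,
$$ h=\sum_{i\in H}\langle Qe_i,P_Ze_i\rangle\le\sqrt{\frac hn}\sum_{i\in H}|Qe_i|+F_H\Bigl(\sum_{i\in H}|Qe_i|^2\Bigr)^{1/2}\le\frac{Cr\|QS\|_{\HS}}{\sqrt{n\lambda}}\le Cc_1r. $$
This is again impossible for small $c_1$.

In both cases $\Pp(\mathcal B(S,a))\le10e^{-cr^2}$, and~\eqref{eq:r} finishes the proof.
\end{proof}

\section{Polynomial filtering and discretization}

Both lemmas of this section use Maurey's empirical method~\cite{Pisier} to obtain a matrix $S$ from a small deterministic family.
In the first, a classical Chebyshev filter is applied before sampling, which makes it possible to treat $N=\infty$.
The symbols $A,B,U,R,Q,\kappa$ refer to Lemma~\ref{lem:reduction}.

\begin{lemma}\label{lem:infinite}
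There is a deterministic family $\mathcal S$ of finite matrices with $m$ rows and Hilbert--Schmidt norm at most one, with $\ln|\mathcal S|\le Cn^{3/2}\ln n$, which has the following property.
If $\mathcal E$ holds and $d_\infty(X_m)<\rho$, then for some $S\in\mathcal S$ and some $Y$,
$$ \|Y\|_{\HS}\le C\rho,\qquad\|I_n-\Gamma SY\|_{\HS}\le C\rho n^{-1/40},\qquad\|QS\|_{\HS}\le\frac{C\kappa}{\ln n}. $$
\end{lemma}

\begin{proof}
Put $w_i=2^{-i-1}+|u_i|/(2\sum_j|u_j|)$ for $i\ge1$, and $w'_l=\sum_i|B_{li}|w_i$.
Then
$$ \sum_iw_i=1,\qquad |u_i|\le40\rho w_i,\qquad\sum_lw'_l\le1. $$
Delete the zero rows of $B$ and the corresponding columns of $R$, so that every $w'_l$ is positive.
The diagonal operators $D=\diag(\sqrt{w_i})$ and $D'=\diag(\sqrt{w'_l})$ are bounded from $\ell_2$ to $\ell_1$.
Define
$$ \widehat B_{li}=B_{li}\sqrt{w_i/w'_l},\qquad B^\sharp_{il}=w_iB_{li}/w'_l,\qquad K=B^\sharp B. $$
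By the Cauchy--Schwarz inequality, $|(\widehat Bx)_l|^2\le\sum_i|B_{li}|x_i^2$, so $\|\widehat B\|_{2\to2}\le1$.
The columns of $B^\sharp$ have $\ell_1$ norm one, so $\|K\|_{1\to1}\le1$.
Moreover,
\begin{equation}\label{eq:intertwine} BD=D'\widehat B,\qquad KD=D\widehat B^*\widehat B,\qquad KU=0. \end{equation}

Let $b$ be the largest odd integer with $3^b\le n^{1/10}$, and define the polynomial $\varphi$ by
$$ \varphi(\sin^2\theta)=\frac{\sin b\theta}{b\sin\theta}. $$
Then $\varphi(0)=1$, and on $[0,1]$ one has $|\varphi(x)|\le1$ and $\sqrt x\,|\varphi(x)|\le1/b$.
Up to sign, $bx\varphi(x^2)$ is the Chebyshev polynomial of degree $b$.
The three term recurrence therefore shows that the absolute values of the coefficients of $\varphi$ have sum at most $3^b$.

Put $A'=A\varphi(K)$.
By~\eqref{eq:identities} and~\eqref{eq:intertwine},
$$ A'U=AU,\qquad A'D=AD\varphi(\widehat B^*\widehat B),\qquad QA'D=RD'\widehat B\varphi(\widehat B^*\widehat B). $$
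Since $\|AD\|_{\HS}\le1$ and $\|RD'\|_{\HS}\le\kappa$, the bounds on $\varphi$ and the spectral theorem yield
\begin{equation}\label{eq:filtered} \|A'\|_{1\to1}\le n^{1/10},\qquad\Gamma A'U=I_n,\qquad\|A'D\|_{\HS}\le1,\qquad\|QA'D\|_{\HS}\le\kappa/b. \end{equation}

Let $s=\lceil n^{1/4}\rceil$ and $t=\lceil n^{5/4}\rceil$.
Define a random pair $(x,y)$ as follows.
Choose $i$ with probability $w_i$ and put $y=u_i/w_i$.
Given $i$, let $x$ be the average of $s$ independent vectors with values in $n^{1/10}\{0,\pm e_1,\ldots,\pm e_m\}$ and mean $A'e_i$.
Then $\E\,\Gamma xy^*=I_n$, $|\Gamma x|\le2n^{3/5}$ and $|y|\le40\rho$.
For every matrix $T$ with $m$ columns,
$$ \E|Tx|^2\le\|TA'D\|_{\HS}^2+n^{-1/20}\|T\|_{1\to2}^2. $$
Take $t$ independent copies $(x_j,y_j)$.
Let $S_0$ have columns $x_j/\sqrt t$, and let $Y_0$ have rows $y_j/\sqrt t$.
Then $\|Y_0\|_{\HS}\le40\rho$, and~\eqref{eq:filtered} gives
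$$ \E\|S_0\|_{\HS}^2\le2,\qquad\E\|QS_0\|_{\HS}^2\le\frac{C\kappa^2}{(\ln n)^2},\qquad\E\|I_n-\Gamma S_0Y_0\|_{\HS}^2\le\frac{Cn^{6/5}\rho^2}t\le C\rho^2n^{-1/20}. $$
For some realization all three quantities are at most four times these bounds.
Take $S=S_0/3$ and $Y=3Y_0$.
The matrix $S$ belongs to a fixed list of at most $(2m+1)^{st}$ matrices, which depends only on $n$ and $m$.
Let $\mathcal S$ consist of the members of this list with Hilbert--Schmidt norm at most one.
\end{proof}

When $N$ is small, $B$ itself can be sampled, and a resolvent replaces the polynomial.

\begin{lemma}\label{lem:finite}
Let $0\le N\le n^2$, put $p=n+N$, and let $t\ge p$ be an integer.
There is a deterministic family $\mathcal S_{N,t}$ of $m\times p$ matrices of Hilbert--Schmidt norm at most one, with $\ln|\mathcal S_{N,t}|\le Ct\ln n$, which has the following property.
If $\mathcal E$ holds and $d_N(X_m)<\rho$, then for some $S\in\mathcal S_{N,t}$ and some $Y$,
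$$ \|Y\|_{\HS}\le C\rho,\qquad\|I_n-\Gamma SY\|_{\HS}\le C\rho\sqrt{n/t},\qquad\|QS\|_{\HS}\le C\kappa\sqrt{p/t}. $$
\end{lemma}

\begin{proof}
Choose positive integers $n_i\ge p|u_i|/\sum_j|u_j|$ with sum $2p$.
Put $w_i=n_i/(2p)$ and $D=\diag(\sqrt{w_i})$.
Then $|u_i|\le40\rho w_i$, and hence $\|D^{-1}U\|_{\HS}\le40\rho$.

Consider the random matrix which equals $\operatorname{sgn}(A_{ji})w_i^{-1}e_je_i^*$ with probability $w_i|A_{ji}|$, and equals zero with the remaining probability.
Its mean is $A$.
If $A_0$ is the average of $t$ independent copies, then for all matrices $T,W$ of compatible sizes,
$$ \E\|T(A_0-A)W\|_{\HS}^2\le\frac1t\sum_{j,i}\frac{|A_{ji}|}{w_i}|Te_j|^2|W^*e_i|^2\le\frac1t\|T\|_{1\to2}^2\|D^{-1}W\|_{\HS}^2. $$
Define $B_0$ from $B$ in the same way.
Five applications of this inequality and of Markov's inequality, together with $BU=0$, give a realization for which
$$ \|(A_0-A)D\|_{\HS}^2\le\frac{6p}t,\qquad\|Q(A_0-A)D\|_{\HS}^2\le\frac{6\kappa^2p}t,\qquad\|R(B_0-B)D\|_{\HS}^2\le\frac{6\kappa^2p}t, $$
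$$ \|\Gamma(A_0-A)U\|_{\HS}^2\le\frac{Cn\rho^2}t,\qquad\|B_0U\|_{\HS}^2\le\frac{C\rho^2}t. $$
Set
$$ F=(I_p+tDB_0^*B_0D)^{-1/2},\qquad S=\tfrac14A_0DF,\qquad Y=4F^{-1}D^{-1}U. $$
The matrix $F$ is a Euclidean contraction, so $\|S\|_{\HS}\le(1+\sqrt6)/4\le1$.
The first two required estimates follow from
$$ \|Y\|_{\HS}^2=16\bigl(\|D^{-1}U\|_{\HS}^2+t\|B_0U\|_{\HS}^2\bigr),\qquad\Gamma SY-I_n=\Gamma(A_0-A)U. $$
For the third, use $QA=RB$ to write
$$ 4QS=Q(A_0-A)DF+R(B-B_0)DF+RB_0DF. $$
The first two terms have been estimated.
For the last one, use $\|R\|_{\HS}\le\kappa\sqrt p$ and $\|B_0DF\|_{2\to2}\le t^{-1/2}$.

Finally, $S$ is determined by $(w,A_0,B_0)$.
This triple ranges over a deterministic set with at most $4^p(2mp+1)^t(2Np+1)^t\le\exp(Ct\ln n)$ elements.
\end{proof}

\section{The dyadic factorization}

A $k\times k$ orthogonal matrix can have norm $\sqrt k$ on $\ell_1^k$.
The next proposition approximately factors it into logarithmically many bounded operators, with control of all partial products.
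Vectors are encoded as linear functions of Gaussian variables, so that the matrix acts by a change of variables.
This device is classical, and it is used in~\cite{YZZ} for the synthesis of quantum circuits.
What is needed here is a version with $\ell_1$ estimates which hold also for arbitrary intermediate inputs, as in (iii).

\begin{proposition}\label{prop:chain}
Let $k$ be a power of two, let $p\ge k$, and let $V:\R^p\to\R^k$ satisfy $VV^*=I_k$.
There are an integer $L\le C\ln(2p)$, spaces $Z_0=\ell_1^p,Z_1,\ldots,Z_L=\ell_1^k$, each isometric to some $\ell_1^d$ with $d\le\exp(Cp\ln(2p))$, and operators $T_j:Z_{j-1}\to Z_j$ of norm at most $C$ with the following properties.
Write $T_{j,i}=T_j\cdots T_{i+1}$ and $T_{i,i}=I$.
Then
\begin{enumerate}
\item[(i)] $\|T_{L,0}-\alpha V\|_{2\to2}\le1/6$, where $\alpha\ge1/3$ is an absolute constant;
\item[(ii)] $\|T_{j,0}f\|\le C\sqrt k\,|f|$ for $f\in\R^p$ and $1\le j\le L$;
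\item[(iii)] $|T_{L,i}z|\le\|z\|$ and $\sum_{j=i}^L\|T_{j,i}z\|\le C(\sqrt p+L\sqrt k)\|z\|$ for $1\le i\le L$ and $z\in Z_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Balancing the columns.}
Put $\theta=k/p$ and $r_i=1+\lfloor|Ve_i|^2/\theta\rfloor$, so that $\sum_ir_i\le2p$.
Let $q$ be the power of two in $[2p,4p)$.
Define a Euclidean isometry $\iota:\R^p\to\R^q$ by sending $e_i$ to $r_i^{-1/2}$ times the indicator of a set of $r_i$ coordinates, these sets being disjoint.
With $W=V\iota^*$,
$$ WW^*=I_k,\qquad W\iota=V,\qquad|We_j|^2\le\theta,\qquad\sqrt\theta\,\|\iota\|_{1\to1}\le\sqrt2,\qquad k\le\theta q\le4k. $$

\emph{Two elementary estimates.}
Let $\gamma$ be a standard Gaussian vector in $\R^q$.
Divide $[-20\sqrt q,20\sqrt q]$ into $400q$ equal intervals and add the two remaining half-lines.
Let $\xi_j$ be the conditional expectation of $\gamma_j$ given the cell which contains it.
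The $\xi_j$ are independent and symmetric, have variance at most one, and have a common range $\Omega$ with $|\Omega|\le Cp$.
Also $\E|\xi-\gamma|^2\le1/100+3/400<1/36$.
Write $\xi_I$ for the coordinate projection of $\xi$ onto $I$.
Then $\E|W\xi_I|^2\le\theta|I|$.

If $\Phi$ is a $1$-Lipschitz map from $\R^q$ to a Euclidean space, then $\E\langle u,\xi\rangle\Phi(\xi)=\E\langle u,\gamma\rangle\Phi(\xi)$ for $u\in\R^q$.
The Cauchy--Schwarz inequality and Gaussian integration by parts give
\begin{equation}\label{eq:parts} \bigl|\E\langle u,\xi\rangle\Phi(\xi)-\E\,\partial_u\Phi(\gamma)\bigr|\le|u|/6. \end{equation}

Let $\psi$ denote truncation to $[-1/2,1/2]$, applied coordinatewise to vectors.
For $x\in\R^J$, let $\mu_x$ be the product probability measure on $\{-1,1\}^J$ with mean $\psi(x)$.
Then
\begin{equation}\label{eq:tv} \|\mu_x-\mu_y\|_1\le2|x-y|. \end{equation}
Indeed, the logarithmic derivative of $\prod_j(1+a_j\varepsilon_j)/2$ in the direction $\delta$ is $\sum_j\delta_j\varepsilon_j/(1+a_j\varepsilon_j)$.
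Under the product measure with mean $a$, the summands are independent and centered, with variances $\delta_j^2/(1-a_j^2)\le4\delta_j^2/3$.
Integrating along the segment from $\psi(x)$ to $\psi(y)$ proves~\eqref{eq:tv}.

\emph{The spaces.}
For a dyadic interval $I\subset\{1,\ldots,q\}$, let $\mathcal F_I$ be the space of odd functions on $\Omega^I$ with norm
$$ \|h\|_I=\E\Bigl[|h(\xi_I)|\bigl(\sqrt{\theta|I|}+|W\xi_I|\bigr)\Bigr]. $$
For a dyadic interval $J\subset\{1,\ldots,k\}$, let $\mathcal M_J$ be the space of odd signed measures on $\{-1,1\}^J$ with norm $\sqrt{|J|}\,\|\sigma\|_1$.
Choosing one point from each antipodal pair shows that all these spaces are isometric to $\ell_1$ spaces.

The sequence $Z_1,\ldots,Z_L$ consists of the $\ell_1$ sums $\bigoplus_{|I|=b}\mathcal F_I$ for $b=1,2,4,\ldots,q$, followed by the $\ell_1$ sums $\bigoplus_{|J|=b}\mathcal M_J$ for $b=k,k/2,\ldots,1$.
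These will be called the function levels and the measure levels.
The last level is identified isometrically with $\ell_1^k$ by sending each odd measure on $\{-1,1\}$ to its first moment.
The bounds for $L$ and for the dimensions are immediate.

\emph{The operators.}
For $f\in\R^p$ put $u=\iota f$ and $T_1f=(u_j\xi_j)_{j\le q}$.
Then $\|T_1f\|\le2\sqrt\theta\|u\|_1\le3\|f\|_1$.

To pass from one function level to the next, add the functions belonging to the two halves of each interval.
If $I\subset I'$ and $h\in\mathcal F_I$, independence gives
\begin{equation}\label{eq:up} \|h\|_{I'}\le\E\Bigl[|h(\xi_I)|\bigl(2\sqrt{\theta|I'|}+|W\xi_I|\bigr)\Bigr]\le2\sqrt{|I'|/|I|}\,\|h\|_I. \end{equation}
In particular these steps are bounded.

The last function level is mapped to the first measure level by $h\mapsto\E[h(\xi)\mu_{W\xi}]$.
This measure is odd, and the map is a contraction because $\theta q\ge k$.

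To pass from one measure level to the next, replace each measure by its marginals on the two halves of its interval.
Such a step has norm at most $\sqrt2$, so any product of these steps has norm at most $\sqrt k$.

\emph{Proof of (i) and (ii).}
At a function level the image of $f$ is $(\langle u_I,\xi_I\rangle)_{|I|=b}$.
By the Cauchy--Schwarz inequality its norm is at most
$$ 2\sqrt{\theta b}\sum_{|I|=b}|u_I|\le2\sqrt{\theta q}\,|u|\le4\sqrt k\,|f|. $$
At a measure level the image is $(\E[\langle u,\xi\rangle\mu_{(W\xi)_J}])_{|J|=b}$.
For suitable functions $\chi_J$ with values $\pm1$, its norm equals $\E\langle u,\xi\rangle\Phi(\xi)$, where
$$ \Phi(x)=\sqrt b\sum_{|J|=b}\int\chi_J\,d\mu_{(Wx)_J}. $$
By~\eqref{eq:tv} and the Cauchy--Schwarz inequality, $\Phi$ is $2\sqrt k$-Lipschitz.
Thus~\eqref{eq:parts} completes the proof of (ii).

At the last level, $T_{L,0}f=\E\langle u,\xi\rangle\psi(W\xi)$.
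The coordinates of $W\gamma$ are standard Gaussian, so the expected derivative of $x\mapsto\psi(Wx)$ in the direction $u$ is $\alpha Wu=\alpha Vf$, where $\alpha=\Pp\{|\gamma_1|\le1/2\}>1/3$.
Hence (i) also follows from~\eqref{eq:parts}.

\emph{Proof of (iii).}
It suffices to consider $z$ in a single summand of $Z_i$.
If $z=\sigma\in\mathcal M_J$, then $T_{L,i}z=\int\varepsilon\,d\sigma(\varepsilon)$ has Euclidean norm at most $\sqrt{|J|}\|\sigma\|_1=\|z\|$.
Each of the at most $L$ images of $z$ has norm at most $\sqrt k\|z\|$.

Now let $z=h\in\mathcal F_I$.
By~\eqref{eq:up}, the norms of its images at the function levels have sum at most $C\sqrt p\|h\|_I$.
Since $h$ has mean zero and $\xi-\xi_I$ is independent of $\xi_I$, its image in $\mathcal M_J$ is
$$ \E\Bigl[h(\xi_I)\bigl(\mu_{(W\xi)_J}-\mu_{(W(\xi-\xi_I))_J}\bigr)\Bigr]. $$
By~\eqref{eq:tv}, the norm of its image at any measure level is therefore at most
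$$ 2\sqrt b\,\E\Bigl[|h(\xi_I)|\sum_{|J|=b}|(W\xi_I)_J|\Bigr]\le2\sqrt k\,\E\bigl[|h(\xi_I)|\,|W\xi_I|\bigr]\le2\sqrt k\,\|h\|_I. $$
The same cancellation gives
$$ |T_{L,i}z|=\Bigl|\E\Bigl[h(\xi_I)\bigl(\psi(W\xi)-\psi(W(\xi-\xi_I))\bigr)\Bigr]\Bigr|\le\E\bigl[|h(\xi_I)|\,|W\xi_I|\bigr]\le\|h\|_I. \qedhere $$
\end{proof}

\section{Proof of the main theorems}

The selection of points below is the exchange argument from the theory of $D$-optimal designs.
A regularized form of this argument is used in~\cite{FNY}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $k\le n$ be a power of two, to be chosen later, and put $p=n+k$ and $\eta=\sqrt{k/p}$.
Choose $x_1,\ldots,x_p$ in the unit ball of $X$ maximizing $\det\sum_ix_ix_i^*$.
After a linear change of coordinates, $\sum_ix_ix_i^*=I_n$.
Then $\sum_i|x_i|^2=n$, so some $i$ satisfies $1-|x_i|^2\ge\eta^2$.
For $\|x\|_X\le1$, maximality gives
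$$ 1\ge\det(I_n-x_ix_i^*+xx^*)=(1-|x_i|^2)(1+|x|^2)+\langle x_i,x\rangle^2\ge\eta^2|x|^2. $$
Thus $|x|\le\|x\|_X/\eta$ for every $x\in X$.

The matrix $P=[x_1\ \cdots\ x_p]$ is a contraction from $\ell_1^p$ to $X$ and has orthonormal rows.
Complete them to an orthonormal basis of $\R^p$ by the rows of a $k\times p$ matrix $V$, and apply Proposition~\ref{prop:chain} to $V$.
By (i), $|f|\le|Pf|+|Vf|\le|Pf|+3|T_{L,0}f|+|f|/2$.
Hence
\begin{equation}\label{eq:f} |f|\le2|Pf|+6|T_{L,0}f|\qquad(f\in\R^p). \end{equation}
Define
$$ M:\ell_1^p\oplus_1Z_1\oplus_1\cdots\oplus_1Z_{L-1}\longrightarrow X\oplus_1Z_1\oplus_1\cdots\oplus_1Z_L $$
by
$$ M(f,z_1,\ldots,z_{L-1})=\bigl(Pf,\,(T_jz_{j-1}-z_j)_{j=1}^L\bigr),\qquad\hbox{where }z_0:=\eta f,\quad z_L:=0. $$
Then $\|M\|\le C$.
Put $N_0=\sum_{j=1}^L\dim Z_j\le\exp(Cn\ln n)$.
Since $\dim Z_L=p-n$, the domain of $M$ is isometric to $\ell_1^{n+N_0}$, and its target is isometric to $X\oplus_1\ell_1^{N_0}$.

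Suppose that $M(f,z_1,\ldots,z_{L-1})=(x,y_1,\ldots,y_L)$ has norm at most one.
By induction,
\begin{equation}\label{eq:solve} z_j=\eta T_{j,0}f-\sum_{i=1}^jT_{j,i}y_i\qquad(1\le j\le L). \end{equation}
For $j=L$, this and (iii) give $\eta|T_{L,0}f|\le\sum_i\|y_i\|$.
Together with $|Pf|\le\|x\|_X/\eta$ and~\eqref{eq:f}, it follows that $|f|\le6/\eta$.
In particular $\|f\|_1\le6p/\sqrt k$.
Applying (ii) and (iii) to~\eqref{eq:solve} gives $\sum_j\|z_j\|\le C(\sqrt p+L\sqrt k)$.
Thus $M$ is injective, hence invertible, and
\begin{equation}\label{eq:balance} d_{N_0}(X)\le C\Bigl(\frac n{\sqrt k}+L\sqrt k\Bigr). \end{equation}
Choose $k$ between $n/\ln n$ and $2n/\ln n$.
The result follows from $L\le C\ln n$ and the monotonicity of $d_N$.
\end{proof}

For the lower bounds, fix $C_1\ge1$ so large that the matrices $Y$ in Lemmas~\ref{lem:infinite} and~\ref{lem:finite} satisfy $\|Y\|_{\HS}\le c_1C_1\rho$.
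With $a=C_1\rho$, the first condition in~\eqref{eq:bad} then holds.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\rho=c_4\Lambda^{-1/4}\sqrt{n\ln n}$ and $a=C_1\rho$.
Since $1\le\Lambda\le3\ln n$, for any fixed $c_4>0$ one has $\sqrt n\le a\le c_2n^{3/4}$ when $n$ is large.
Suppose that $\mathcal E$ holds and $d_\infty(X_m)<\rho$, and take $S,Y$ from Lemma~\ref{lem:infinite}.
The second condition in~\eqref{eq:bad} holds for large $n$, because $\rho^2n^{-1/40}=o(n)$.
By~\eqref{eq:kappa},
$$ \|QS\|_{\HS}\le\frac{C\rho\sqrt\Lambda}{\sqrt n\ln n}=Cc_4^2\frac{\sqrt n}\rho, $$
so the third condition holds if $c_4$ is small enough.
Thus $\mathcal B(S,a)$ occurs for some $S\in\mathcal S$.
Proposition~\ref{prop:trace} and the union bound give
$$ \Pp\{d_\infty(X_m)<\rho\}\le\Pp(\mathcal E^c)+\exp\Bigl(Cn^{3/2}\ln n-\frac{cn^2}{(\ln n)^2}\Bigr)\le e^{-c'n}. \qedhere $$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
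For finite $N$ put $p=n+N$ and $\rho=c_5n^{3/4}(p\Lambda\ln n)^{-1/8}$, where $0<c_5\le1$.
On the event of Theorem~\ref{thm:main}(b), $d_N(X_m)\ge\sqrt n$ for all $N$ when $n$ is large.
It therefore suffices to consider those $N$ for which $\rho\ge\sqrt n$.
For these, $p\le n^2$, and $a=C_1\rho\le C_1n^{5/8}$ lies in the range of Proposition~\ref{prop:trace}.

Let $t=\lceil C_2\rho^4\Lambda p/n^2\rceil$ with $C_2\ge1$, so that $t\ge p$.
If $\mathcal E$ holds and $d_N(X_m)<\rho$, Lemma~\ref{lem:finite} provides $S\in\mathcal S_{N,t}$ and $Y$ with
$$ \|I_n-\Gamma SY\|_{\HS}\le\frac{Cn}{\sqrt{C_2}\,\rho},\qquad\|QS\|_{\HS}\le\frac{C\sqrt n}{\sqrt{C_2}\,\rho}. $$
Fix $C_2$ so large that~\eqref{eq:bad} follows.
Then choose $c_5$ so small that
$$ \ln|\mathcal S_{N,t}|\le Ct\ln n\le2CC_2c_5^8\frac{n^4}{\rho^4}\le\frac{c_3n^4}{2a^4}. $$
By Proposition~\ref{prop:trace},
$$ \Pp\bigl(\mathcal E\cap\{d_N(X_m)<\rho\}\bigr)\le\exp\Bigl(-\frac{c_3n^4}{2a^4}\Bigr)\le\exp(-cn^{3/2}). $$
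Summing over the at most $n^2$ values of $N$ proves the theorem.
\end{proof}

The length of the chain in Proposition~\ref{prop:chain} is of optimal order.
If that proposition held for all admissible $k$ and $V$ with $L=o(\ln p)$, then optimizing~\eqref{eq:balance} would give $d_\infty(X_{2n})=o(\sqrt{n\ln n})$, contrary to Theorem~\ref{thm:main}(b).

The size of the summand needed in Theorem~\ref{thm:main}(a) is not determined here.
By Theorem~\ref{thm:finite} with $m=2n$, the least $N$ which works for every $X$ lies between $cn^2(\ln n)^{-5}$ and $\exp(Cn\ln n)$.
Theorem~\ref{thm:finite} is not claimed to be sharp, and for $N=0$ and $m=2n$ it is weaker than~\cite{F3}.

\medskip
\noindent\textbf{Keywords:} Banach--Mazur distance; Gaussian polytopes; Cross-polytope; Direct sums; Decomposition method.

\noindent\textbf{2020 MSC:} Primary 46B07; Secondary 52A23, 46B03, 60B20.

\end{document}
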